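# THE SHARP FINITE ELEMENT RATE FOR THE TOTAL VARIATION FLOW ON CONVEX DOMAINS AND ITS ATTAINMENT BY PRIMAL-DUAL SCHEMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unregularized total variation flow, with or without a fidelity term, discretized by continuous piecewise affine finite elements on quasi-uniform meshes of a convex polytope. For bounded data of bounded variation, we prove that the $L^2$ error is $O(h^{1/3})$ uniformly over all times. The previously known rate is $O(h^{1/6})$ on bounded time intervals. The exponent $1/3$ is sharp: in two dimensions and without the fidelity term, it is attained by the indicator function of a small disk on every uniformly refined mesh family. For the anisotropic total variation with multilinear elements on a box, the same argument gives the optimal rate $O(h^{1/2})$. Finally, if the dimension is two or the fidelity term is present, we show that the standard primal-dual scheme and its prediction-correction variant follow the whole flow with accuracy $O(h^{1/3})$, using one iteration per time step of size proportional to $h^{3/2}$.

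**Key words.** Total variation flow, finite element method, primal-dual method, error estimate, lower bound.

## 1. Introduction

This paper concerns the $L^2$ gradient flow of the total variation (TV) energy of [23],

$$E(u):=\Psi(u)+\frac{\alpha}{2}\|u-g\|^2,\qquad \Psi(u):=\sup\Big\{\int_\Omega u\,\mathrm{div}\varphi\,dx:\ \varphi\in C_c^1(\Omega;\mathbb R^d),\ |\varphi(x)|\le1\Big\}.\tag{1.1}$$

Here $\Omega\subset\mathbb R^d$ is bounded, $\alpha\ge0$, $\|\cdot\|$ is the $L^2(\Omega)$ norm and $|\cdot|$ is the Euclidean norm. Formally, the flow is the Neumann problem for

$$\partial_tu-\mathrm{div}\Big(\frac{\nabla u}{|\nabla u|}\Big)+\alpha(u-g)=0,\qquad u(0)=u_0;\tag{1.2}$$

see [1]. Bartels [3] minimized $E$ over continuous piecewise affine functions by the primal-dual method of [10]. Tian and Yuan [25], following [16], added a combination factor $\theta\in[-1,1]$ and a correction step. In both works the iteration is read as a discretization, with time step $\tau$, of the system

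$$\partial_tu-\mathrm{div}\,p+\alpha(u-g)=0,\qquad -\sigma\partial_tp+\nabla u\in\partial I_B(p),\tag{1.3}$$

where $I_B$ is the indicator of the constraint $|p|\le1$. This system was analyzed in [15], and it reduces to (1.2) for $\sigma=0$.

The theorems of [25] describe the limit of the iterates on a fixed mesh. They do not say whether the iterates approximate an evolution as the mesh size $h$ tends to zero. We address this question for (1.2). Its main part is the spatial error, whose order was not known even when the time integration is exact.

Feng, Prohl and von Oehsen [11, 12] estimated the finite element error through a regularization of (1.2). Without regularization, Bartels, Nochetto and Salgado [5, Corollary 4.6] proved the rate $h^{1/6}$ in $L^\infty(0,T;L^2)$ for $\alpha=0$, star-shaped domains and $u_0\in BV\cap L^\infty$. For the anisotropic TV on Cartesian grids, the rate $h^{1/4}$ was obtained in [6]. The analysis of semi-implicit schemes in [4] rests on these two rates. Whether the rate $h^{1/2}$ can be reached is raised in [21, Remark 5.12]. A reason for doubt comes from Caillaud and Chambolle [9], who found an energy error of order $h^{2/3}$ for a stationary finite difference problem with a diagonal edge.

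We prove the following for convex polytopes and quasi-uniform meshes.

1) If $u_0,g\in \mathrm{Lip}(\beta,L^2(\Omega))$ with $0<\beta\le1$, the finite element flow satisfies $\sup_{t\ge0}\|u(t)-u_h(t)\|\le Ch^{\beta/(1+\beta)}$. For data in $BV\cap L^\infty$ the rate is $h^{1/3}$ (Theorem 4.4).

2) For $d=2$ and $\alpha=0$, the rate $h^{1/3}$ is attained by the indicator function of a small disk whenever the mesh edges have finitely many directions (Theorem 6.2). On suitable meshes of a square, the exponent $\beta/(1+\beta)$ is sharp in the worst case for every $\beta\in[\frac12,1]$ (Theorem 6.3).

3) For the anisotropic TV with multilinear elements on a uniform grid of a box, the rate is $h^\beta$ (Theorem 4.5). Thus, for the Neumann problem with data in $BV\cap L^\infty$, the rate $h^{1/2}$ holds in this case and fails in the isotropic piecewise affine case.

4) Let $\alpha>0$ or $d=2$, and take data as in 1). Under the usual stability condition with a fixed margin, all iterates of the primal-dual scheme with $\theta=1$ lie within $C(h^{\beta/(1+\beta)}+\sigma^{1/3})$ of the solution of (1.2) at the corresponding time. The same holds for the prediction-correction scheme of [25] with any $\theta\in[-1,1]$ (Theorem 5.3).

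Two ideas are behind the first result. One is a smoothing operator $S$ into the finite element space that acts on a scale $\varepsilon$ and increases the TV by a factor of only $1+Ch^2/\varepsilon^2$. This alone is not enough. In the argument of [5] the time derivative is paired with $u-Su$, and our operator would give only $h^{1/5}$. The second idea is to require that the adjoint of $S$ diminish the TV. The consistency error can then be absorbed into the time derivative of a small quadratic form, and no regularity of the solution is needed. This step is in the spirit of Kuznetsov's estimate for conservation laws [18]. For stationary finite difference problems, nearly TV-diminishing maps in both directions were used in [26].

Section 2 collects known facts, and Section 3 states the algorithms. The spatial error is analyzed in Section 4 and the iteration error in Section 5. Section 6 contains the examples proving sharpness, and Section 7 concludes.

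## 2. Preliminary

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded open convex polytope, $u_0,g\in L^2(\Omega)$, and $g=0$ if $\alpha=0$. The $L^2$ scalar product is $(\cdot,\cdot)$. The simplicial meshes $\mathcal T_h$, $h\le1$, are conforming, shape-regular and quasi-uniform. We write $V_h$ for the continuous piecewise affine functions and $P_h$ for the $L^2$ projection onto $V_h$. Unless stated otherwise, $C$ depends only on $\Omega$ and the mesh constants.

We use the standard local inverse and quasi-interpolation estimates [7], and their consequence $\|\psi-P_h\psi\|+h\|\nabla P_h\psi\|\le Ch\|\nabla\psi\|$. Every $v\in BV\cap L^2$ is the $L^2$ limit of functions $v_j\in C^\infty(\bar\Omega)$ with $\Psi(v_j)\to\Psi(v)$; we call this strict approximation.

Set

$$\omega(\varphi,\varepsilon):=\sup_{|y|\le\varepsilon}\|\varphi(\cdot+y)-\varphi\|_{L^2(\Omega\cap(\Omega-y))},\qquad \|\varphi\|_\beta:=\|\varphi\|+\sup_{0<\varepsilon\le1}\varepsilon^{-\beta}\omega(\varphi,\varepsilon).$$

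The space $\mathrm{Lip}(\beta,L^2(\Omega))$ is defined by $\|\varphi\|_\beta<\infty$. Since $\omega(\varphi,\varepsilon)^2\le2\varepsilon\|\varphi\|_{L^\infty}\Psi(\varphi)$, it contains $BV\cap L^\infty$ for $\beta=\frac12$.

**Lemma 2.1** ([17]). *For $\varphi\in L^2(\Omega)$ and $0<\varepsilon\le1$ there is $\psi\in H^1(\Omega)$ with $\|\varphi-\psi\|+\varepsilon\|\nabla\psi\|\le C\omega(\varphi,\varepsilon)$.*

The solution $u$ of (1.2) is the gradient flow of $E$ in $L^2(\Omega)$ in the sense of [8]. It is continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$. The finite element flow $u_h$ is the gradient flow of $E_h:=E|_{V_h}$ with $u_h(0)=P_hu_0$. Both flows are $L^2$-nonexpansive with respect to the initial value. As $\Psi$ is a seminorm, for almost every $t$ there are $\xi\in L^2(\Omega)$ and $\xi_h\in V_h$ with

$$\partial_tu+\xi+\alpha(u-g)=0,\qquad (\xi,u)=\Psi(u),\qquad(\xi,\varphi)\le\Psi(\varphi)\quad\forall\varphi\in L^2(\Omega),\tag{2.1}$$

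$$\partial_tu_h+\xi_h+\alpha(u_h-P_hg)=0,\qquad (\xi_h,u_h)=\Psi(u_h),\qquad(\xi_h,\varphi_h)\le\Psi(\varphi_h)\quad\forall\varphi_h\in V_h.\tag{2.2}$$

Testing with $u$ and $u_h$ shows that their norms never exceed $\max\{\|u_0\|,\|g\|\}$.

**Lemma 2.2** ([8, 22, 24]). *Let $y$ be a gradient flow of $E_h$, and let $\Lambda(t)$ be the least norm of an element of $\partial E_h(y(t))$.*

*(i) $\Lambda(t)$ is the norm of the right derivative of $y$, the function $e^{\alpha t}\Lambda(t)$ is nonincreasing, and $\frac{d}{dt}E(y)=-\Lambda^2$ almost everywhere.*

*(ii) The implicit Euler iterates $U_j$ with step $k$ and $U_0=y(0)$ satisfy $\|U_j-y(jk)\|\le k\Lambda(0)$ for all $j$.*

Part (i) implies

$$t\Lambda(t)\le\|y(t)-y(0)\|\le\big(tE(y(0))\big)^{1/2}.\tag{2.3}$$

The second inequality follows from the Cauchy-Schwarz inequality. For the first, the subgradient inequality gives

$$\tfrac12t^2\Lambda(t)^2\le\int_0^ts\Lambda(s)^2ds=\int_0^t\big(E(y(s))-E(y(t))\big)ds\le\tfrac12\|y(0)-y(t)\|^2 .$$

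**Lemma 2.3** ([19, Theorem 1.1]). *A positive solution $F$ of the Neumann heat equation for $t>0$ on a smooth bounded convex domain of $\mathbb R^d$ satisfies $|\nabla F|^2/F\le\partial_tF+dF/(2t)$.*

## 3. The Primal-Dual Schemes

Let $B_h$ be the set of piecewise constant vector fields $q$ with $|q|\le1$, and let $\Pi(q)=q/\max\{1,|q|\}$ be the projection onto it. We regard $\nabla$ as an operator from $V_h$ to the piecewise constant fields, with $L^2$ adjoint $\nabla^*$. Its norm satisfies $C^{-1}\le\|\nabla\|\le Ch^{-1}$. Given $(u^n,p^n)$, define

$$\frac{\bar u^n-u^n}{\tau}+\alpha(\bar u^n-P_hg)+\nabla^*p^n=0,\qquad \bar p^n=\Pi\Big(p^n+\frac\tau\sigma\nabla\big(\bar u^n+\theta(\bar u^n-u^n)\big)\Big).\tag{3.1}$$

Both algorithms start from $u^0=P_hu_0$ and any $p^0\in B_h$.

> **Algorithm 1** (primal-dual scheme [3, 10]). Put $\theta=\gamma=1$. For $n=0,1,\dots$, compute (3.1) and set $(u^{n+1},p^{n+1})=(\bar u^n,\bar p^n)$.

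> **Algorithm 2** (prediction-correction scheme [25]). Fix $\theta\in[-1,1]$ and $\gamma\in(0,1]$. For $n=0,1,\dots$, compute (3.1) and set
> $$u^{n+1}=u^n-\gamma(u^n-\bar u^n)+\gamma\tau\nabla^*(p^n-\bar p^n),\qquad p^{n+1}=p^n-\gamma(p^n-\bar p^n)+\gamma\theta\frac\tau\sigma\nabla(u^n-\bar u^n).$$

The $n$th iterate is assigned the time $t_n:=n\gamma\tau$. We assume the stability condition of [25] with a fixed margin:

$$\tau\|\nabla\|\le\kappa\sqrt\sigma,\qquad0<\kappa<1.\tag{3.2}$$

**Remark 3.1.** The algorithms have a common compact form. Put $z=(u,\sqrt\sigma p)$, $L=\tau\nabla/\sqrt\sigma$ and

$$M=\begin{pmatrix}I&-L^*\\-\theta L&I\end{pmatrix},\qquad A(z)=\begin{pmatrix}\nabla^*p+\alpha(u-P_hg)\\ \sigma^{-1/2}\big(\partial I_{B_h}(p)-\nabla u\big)\end{pmatrix}.$$

The operator $A$ is monotone. With $H=M$ for Algorithm 1 and $H=I$ for Algorithm 2, one iteration reads

$$M(z^n-\bar z^n)\in\tau A(\bar z^n),\qquad z^{n+1}=\mathcal Rz^n:=z^n-\gamma H^{-1}M(z^n-\bar z^n).\tag{3.3}$$

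By (3.2), $\|I-M\|\le\kappa$. Hence $H$ is symmetric positive definite, and the norms of $M^{\pm1}$ and $H^{\pm1}$ are bounded in terms of $\kappa$. We write $\|z\|_H^2=(Hz,z)$.

## 4. Convergence Analysis for the Finite Element Flow

### 4.1. A contraction inequality

We first reduce the error estimate to the construction of one linear operator.

**Lemma 4.1.** *Let $\delta\ge0$, and let $S:L^2(\Omega)\to V_h$ be a bounded linear operator with adjoint $S^*$. Suppose that for all $\varphi\in L^2(\Omega)$ and $\varphi_h\in V_h$,*

$$\Psi(S\varphi)\le(1+\delta)\Psi(\varphi),\qquad\Psi(S^*\varphi_h)\le\Psi(\varphi_h),\qquad\|\varphi-S\varphi\|^2\le2\big(\|\varphi\|^2-\|S\varphi\|^2\big).\tag{4.1}$$

*Put $Q=(1+\delta)I-S^*S$, $[\varphi]^2=(Q\varphi,\varphi)$ and $\eta=\max\{[u_0],[g]\}$. Then*

$$\|u(t)-u_h(t)\|\le3\eta\quad\text{and}\quad[u(t)]\le\sqrt3\,\eta\qquad\forall\,t\ge0.\tag{4.2}$$

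*Moreover, $\Gamma:=\Psi(u_h)-(S\xi,u_h)$ is nonnegative, and $\int_0^\infty\Gamma\,dt\le2\eta^2$ if $\alpha=0$.*

*Proof.* By the third condition in (4.1), $Q$ is positive semidefinite and $\|\varphi-S\varphi\|^2\le2[\varphi]^2$. By the second and (2.1), $(S\xi,u_h)\le\Psi(S^*u_h)\le\Psi(u_h)$, so $\Gamma\ge0$. The first condition, with (2.1) and (2.2), gives

$$(\xi_h,Su)\le\Psi(Su)\le(1+\delta)(\xi,u).$$

Therefore $e:=u_h-Su$ satisfies

$$(\xi_h-S\xi,e)=\Gamma-(\xi_h,Su)+(S\xi,Su)\ge\Gamma-(Q\xi,u).$$

Apply $S$ to the equation in (2.1), subtract the result from (2.2), and test with $e$. This yields

$$\frac12\frac d{dt}\|e\|^2+\alpha\|e\|^2+\Gamma\le(Q\xi,u)+\alpha(g-Sg,e).$$

Testing (2.1) with $Qu$ yields

$$\frac12\frac d{dt}[u]^2+\alpha[u]^2=-(Q\xi,u)+\alpha(Qg,u).$$

The terms $(Q\xi,u)$ cancel in the sum. For $\Phi:=\|e\|^2+[u]^2$, Young's inequality gives

$$\Phi'+\alpha\Phi+2\Gamma\le\alpha\big(\|g-Sg\|^2+[g]^2\big)\le3\alpha\eta^2.\tag{4.3}$$

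Since $e(0)=P_h(u_0-Su_0)$, we have $\Phi(0)\le3\eta^2$. Hence $\Phi\le3\eta^2$ for all times, and

$$\|u-u_h\|\le\|e\|+\sqrt2\,[u]\le\sqrt{3\Phi}\le3\eta.$$

For $\alpha=0$, integrating (4.3) proves the last assertion. ∎

### 4.2. A smoothing operator

Let $\Delta$ be the Neumann Laplacian. For $\varepsilon>0$ put

$$J:=(I-\varepsilon^2\Delta)^{-(d+1)}=\int_0^\infty a(s)e^{\varepsilon^2s\Delta}\,ds,\qquad a(s)=\frac{s^de^{-s}}{d!}\le1 .$$

This operator is self-adjoint, and $0\le J\le I$. The next lemma bounds $|\nabla Jv|$ by a slowly varying function without loss of mass. Its first inequality is the gradient estimate of Bakry-Émery type [2], whose proof we include.

**Lemma 4.2.** *Let $v,f\in C^\infty(\bar\Omega)$ with $f>0$ and $f\ge|\nabla v|$ on $\bar\Omega$. Then $w=Jv$ and $m=Jf$ satisfy $\min f\le m\le\max f$, $\int_\Omega m=\int_\Omega f$, and*

$$|\nabla w|\le m,\qquad|\nabla m|\le\frac m\varepsilon,\qquad\int_\Omega\frac{|D^2w|^2}m\,dx\le\frac3{\varepsilon^2}\int_\Omega f\,dx.\tag{4.4}$$

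*Proof.* The first two assertions hold because the heat semigroup preserves order, constants and mass. We first prove (4.4) on a smooth bounded convex domain.

Put $W=e^{t\Delta}v$, $F=e^{t\Delta}f$ and $X=\nabla W/F$. Both $\nabla W$ and $F$ solve the heat equation, so $F\partial_tX=F\Delta X+2(\nabla F\cdot\nabla)X$. For a smooth convex radial function $\phi$ on $\mathbb R^d$ it follows that

$$(\partial_t-\Delta)\big(F\phi(X)\big)=-F\sum_iD^2\phi(X)[\partial_iX,\partial_iX].$$

On the boundary, $\partial_nF=0$ and $\partial_n|\nabla W|^2=-2\,\mathrm{II}(\nabla W,\nabla W)\le0$, where $\mathrm{II}$ is the second fundamental form. Thus $\partial_n(F\phi(X))\le0$, and

$$\frac d{dt}\int F\phi(X)\,dx\le-\int F\sum_iD^2\phi(X)[\partial_iX,\partial_iX]\,dx.\tag{4.5}$$

As $t\to0$, we have $F\to f$ uniformly and $X\to\nabla v/f$ in $L^2$. Choosing $\phi\ge0$ of linear growth and vanishing exactly on the closed unit ball, we obtain $|X|\le1$. Averaging $|\nabla W|\le F$ with the weight $a$ gives $|\nabla w|\le m$. Choosing $\phi(X)=|X|^2$, we obtain

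$$2\int_0^\infty\!\!\int F|\nabla X|^2\,dx\,dt\le\int f\,dx.\tag{4.6}$$

Now evaluate $F$ at $t=\varepsilon^2s$. Lemma 2.3 and an integration by parts in $s$ give, pointwise in $x$,

$$\varepsilon^2\int_0^\infty a\frac{|\nabla F|^2}F\,ds\le\int_0^\infty\Big(\frac d{2s}a-a'\Big)F\,ds=\int_0^\infty\Big(1-\frac d{2s}\Big)aF\,ds\le m.\tag{4.7}$$

By the Cauchy-Schwarz inequality,

$$\frac{|\nabla m|^2}m\le\int_0^\infty a\frac{|\nabla F|^2}F\,ds,\qquad\frac{|D^2w|^2}m\le\int_0^\infty a\frac{|D^2W|^2}F\,ds.$$

The first of these and (4.7) give $|\nabla m|\le m/\varepsilon$. From $\nabla W=FX$ and $|X|\le1$ we get $|D^2W|^2/F\le2F|\nabla X|^2+2|\nabla F|^2/F$. Hence (4.6) and (4.7) give the last inequality of (4.4).

For the polytope $\Omega$, take increasing smooth convex domains $\Omega_j$ with union $\Omega$, and extend functions on $\Omega_j$, as well as their derivatives, by zero. Suppose $f_j\rightharpoonup f_\infty$ in $L^2(\Omega)$, and let $y_j$ solve the Neumann problem $y_j-\varepsilon^2\Delta y_j=f_j$ in $\Omega_j$. Then $(y_j,\nabla y_j)$ is bounded in $L^2(\Omega)$, and every weak cluster point has the form $(y,\nabla y)$ with $y\in H^1(\Omega)$. Testing with restrictions of functions in $H^1(\Omega)$ shows that $y=(I-\varepsilon^2\Delta)^{-1}f_\infty$.

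Applying this $d+1$ times, we see that the functions $w_j,m_j$ built on $\Omega_j$ converge weakly to $w,m$, together with their gradients. The Hessians $D^2w_j$ are bounded in $L^2$ by (4.4). The two pointwise constraints in (4.4) are convex, and so is $(Y,m)\mapsto|Y|^2/m$. Thus (4.4) passes to the limit on each $\Omega_i$, and hence holds on $\Omega$. ∎

**Lemma 4.3.** *There is $c_0\in(0,1]$ such that, for $h\le c_0\varepsilon$ and $\varepsilon\le1$, the operator $S=P_hJ$ satisfies (4.1) with $\delta=Ch^2/\varepsilon^2$. In addition,*

$$[\varphi]\le C\Big(\omega(\varphi,\varepsilon)+\frac h\varepsilon\|\varphi\|\Big)\qquad\forall\,\varphi\in L^2(\Omega).\tag{4.8}$$

*Proof.* Take $v,f,w,m$ as in Lemma 4.2. Put $\mu=\int_\Omega f$ and $\|\varphi\|_m^2=\int_\Omega|\varphi|^2/m$. The function $\log m$ is $\varepsilon^{-1}$-Lipschitz, so $m$ varies by a bounded factor on each element patch. The local inverse and quasi-interpolation estimates therefore hold in the norm $\|\cdot\|_m$.

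We check by the usual superapproximation argument that $P_h$ is stable in this norm. Let $\varphi_h=P_h\varphi$, and write the nodal interpolant of $\varphi_h/m$ as $(\varphi_h+\varrho)/m$. On each element $T$ we have $|\varrho|\le(e^{h/\varepsilon}-1)\max_T|\varphi_h|$. Hence $\|\varrho\|_m\le\frac12\|\varphi_h\|_m$ if $c_0$ is small. The orthogonality $(\varphi_h-\varphi,(\varphi_h+\varrho)/m)=0$ now gives $\|P_h\varphi\|_m\le3\|\varphi\|_m$.

Let $I_h$ be a quasi-interpolation operator, and put $r:=P_hw-w=(P_h-I)(w-I_hw)$. Stability, the inverse estimate and (4.4) give

$$\|r\|_m+h\|\nabla r\|_m\le Ch^2\|D^2w\|_m\le Ch^2\varepsilon^{-1}\mu^{1/2}.\tag{4.9}$$

From $|Y|\le m/2+|Y|^2/(2m)$ and $|\nabla w|\le m$ we obtain

$$\Psi(P_hw)\le\mu+\int_\Omega\frac{\nabla w\cdot\nabla r}m\,dx+\frac12\|\nabla r\|_m^2.$$

The last term is at most $Ch^2\varepsilon^{-2}\mu$. The middle term has the same order. Indeed, $w$ lies in the domain of the Neumann Laplacian, so by (4.4) and (4.9),

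$$\int_\Omega\frac{\nabla w\cdot\nabla r}m\,dx=\int_\Omega\Big(\frac{\nabla w\cdot\nabla m}{m^2}-\frac{\Delta w}m\Big)r\,dx\le\Big(\frac{\mu^{1/2}}\varepsilon+\|\Delta w\|_m\Big)\|r\|_m\le C\frac{h^2}{\varepsilon^2}\mu .$$

Thus $\Psi(Sv)\le(1+\delta)\mu$. Also $\Psi(Jv)\le\mu$ by (4.4). Take $f=(|\nabla v|^2+s^2)^{1/2}$ and let $s\to0$. Strict approximation and the lower semicontinuity of $\Psi$ then give

$$\Psi(S\varphi)\le(1+\delta)\Psi(\varphi),\qquad\Psi(J\varphi)\le\Psi(\varphi)\qquad\forall\,\varphi\in L^2(\Omega).\tag{4.10}$$

As $S^*=J$ on $V_h$, the first two conditions in (4.1) hold. The third follows from

$$\|\varphi-J\varphi\|^2\le\|\varphi\|^2-\|J\varphi\|^2,\qquad\|J\varphi-S\varphi\|^2=\|J\varphi\|^2-\|S\varphi\|^2 .$$

Finally, $(\|\varphi\|^2-\|S\varphi\|^2)^{1/2}$ is a seminorm bounded by $\|\varphi\|$. For $\psi\in H^1(\Omega)$, the spectral theorem and the approximation property of $P_h$ give

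$$\|\psi\|^2-\|S\psi\|^2\le2(d+1)\varepsilon^2\|\nabla\psi\|^2+Ch^2\|\nabla J\psi\|^2\le C\varepsilon^2\|\nabla\psi\|^2 .$$

Lemma 2.1 now yields (4.8). ∎

### 4.3. Convergence rate

**Theorem 4.4** (Convergence rate, uniform in time). *Let $\alpha\ge0$ and $0<\varepsilon\le1$. Then*

$$\sup_{t\ge0}\|u(t)-u_h(t)\|\le C\Big(\omega(u_0,\varepsilon)+\omega(g,\varepsilon)+\frac h\varepsilon\big(\|u_0\|+\|g\|\big)\Big),\tag{4.11}$$

*with $C$ independent of $\alpha$. In particular, for $0<\beta\le1$,*

$$\sup_{t\ge0}\|u(t)-u_h(t)\|\le Ch^{\beta/(1+\beta)}\big(\|u_0\|_\beta+\|g\|_\beta\big),\tag{4.12}$$

*and the error is $O(h^{1/3})$ if $u_0,g\in BV(\Omega)\cap L^\infty(\Omega)$.*

*Proof.* If $h\le c_0\varepsilon$, combine Lemmas 4.1 and 4.3. Otherwise (4.11) follows from the bound on $\|u\|$ and $\|u_h\|$ stated after (2.2). For (4.12), take $\varepsilon=h^{1/(1+\beta)}$. ∎

The proof of Lemma 4.1 uses only that $\Psi$ is a densely defined lower semicontinuous seminorm that is finite on $V_h$. For the anisotropic TV one can take $\delta=0$, by an averaging operator of the kind introduced in [6, 21].

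**Theorem 4.5** (Anisotropic TV). *Let $\Omega$ be a box with a uniform Cartesian grid of spacing $h$. Replace $V_h$ by the continuous piecewise multilinear functions, and $\Psi(v)$ by $\sum_i|D_iv|(\Omega)$. Then*

$$\sup_{t\ge0}\|u(t)-u_h(t)\|\le C\big(\omega(u_0,h)+\omega(g,h)\big).$$

*Proof.* With the nodal basis $\{\lambda_z\}$, let $S$ be the integral operator with kernel

$$K(x,y)=\sum_z\frac{\lambda_z(x)\lambda_z(y)}{(1,\lambda_z)}.$$

This kernel is symmetric, nonnegative and positive semidefinite, and $S1=1$. Hence $S$ is an $L^1$ contraction and $0\le S\le I$ on $L^2$. The latter gives the third condition in (4.1).

In one dimension, the nodal values of $S\varphi$ are averages of $\varphi$, and the ratio of two consecutive weights is monotone on the union of their supports. So $S$ maps a nondecreasing function to a nondecreasing function without increasing its oscillation. By the Jordan decomposition, $S$ does not increase the variation. In $d$ dimensions $S$ is a tensor product of such operators, each an $L^1$ contraction, so $|D_iS\varphi|(\Omega)\le|D_i\varphi|(\Omega)$. As $S$ is self-adjoint, (4.1) holds with $\delta=0$.

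Finally, $K\le Ch^{-d}$, and $K(x,y)=0$ for $|x-y|>2\sqrt d\,h$. Therefore

$$[\varphi]^2\le2(\varphi-S\varphi,\varphi)=\iint K(x,y)|\varphi(x)-\varphi(y)|^2\,dx\,dy\le C\omega(\varphi,h)^2 ,$$

and Lemma 4.1 applies. ∎

For data in $BV\cap L^\infty$ this is the rate $h^{1/2}$. It is optimal, since the distance from a step function to $V_h$ has that order. From now on $\Psi$ and $V_h$ are again as in Section 2.

## 5. Convergence Analysis for Algorithms 1 and 2

The use of a splitting method as a time integrator goes back to [20]; see also [13]. We compare the iterates with an implicit Euler sequence whose step is much longer than $\tau$, and we sum its residuals as in [22, 24].

### 5.1. Contraction

The following inequality underlies the contraction analysis of [16, 25].

**Lemma 5.1.** *Assume (3.2). For any $e$ and $\bar e$, the vector $e^+=e-\gamma H^{-1}M(e-\bar e)$ satisfies*

$$\|e^+\|_H^2\le\|e\|_H^2-2\gamma\big(M(e-\bar e),\bar e\big).\tag{5.1}$$

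*In particular, $\mathcal R$ is nonexpansive in $\|\cdot\|_H$.*

*Proof.* Put $x=e-\bar e$. The right side of (5.1) minus the left side equals $\gamma\big(2(Mx,x)-\gamma(H^{-1}Mx,Mx)\big)$. For Algorithm 1 this is $\|x\|_H^2$. For Algorithm 2 it is at least $\gamma(\|x\|^2-\|(I-M)x\|^2)\ge0$. Applying (5.1) to the difference of two iterations and using the monotonicity of $A$ gives the last assertion. ∎

**Lemma 5.2.** *Assume (3.2). Let $y$ be a gradient flow of $E_h$ whose initial speed is at most $\Lambda_0$, and let $\rho\ge\sqrt\sigma|\Omega|^{1/2}+\tau\Lambda_0$. Then $z^n=\mathcal R^n(y(0),0)$ satisfies*

$$\|z^n-(y(t_n),0)\|\le C\big(\rho+(\rho^2\Lambda_0t_n)^{1/3}\big)\qquad\forall\,n\ge0,$$

*where $C$ depends only on $\kappa$.*

*Proof.* We may assume $\Lambda_0>0$ and $n\ge1$. The elements of $\partial E_h(v)$ are the functions $\nabla^*q+\alpha(v-P_hg)$ with $q\in B_h$ and $(q,\nabla v)=\Psi(v)$. Choose $\chi_0\in\partial E_h(y(0))$ with $\|\chi_0\|\le\Lambda_0$.

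*Step 1: the dual component is small.* The form of $\chi_0$ and (3.2) give $\tau\alpha\|y(0)-P_hg\|\le\rho$. Hence $\|z^0-\bar z^0\|\le2\rho$ by (3.1). By Lemma 5.1, $\|z^{l+1}-z^l\|_H$ is nonincreasing in $l$, so (3.3) gives $\|z^l-\bar z^l\|\le C\rho$ for all $l$. Since $\bar p^l\in B_h$, the second component of every $z^l$ has norm at most $C\rho$.

*Step 2: the Euler sequence.* Fix an integer $N\ge1$, put $k=N\gamma\tau$, and let $U_j$ be the implicit Euler iterates with step $k$ and $U_0=y(0)$. For $j\ge1$,

$$\chi_j:=\frac{U_{j-1}-U_j}k=\nabla^*q_j+\alpha(U_j-P_hg),\qquad q_j\in B_h,\qquad(q_j,\nabla U_j)=\Psi(U_j).$$

Put $b_j:=\|\chi_{j-1}\|^2-\|\chi_j\|^2=\|\chi_{j-1}-\chi_j\|^2+2(\chi_{j-1}-\chi_j,\chi_j)$. The monotonicity inequality $(\chi_{j-1}-\chi_j,U_{j-1}-U_j)\ge\alpha\|U_{j-1}-U_j\|^2$ implies

$$\alpha\|U_{j-1}-U_j\|\le\|\chi_{j-1}-\chi_j\|\le b_j^{1/2},\qquad\|\chi_j\|\le\Lambda_0,\qquad\sum_jb_j\le\Lambda_0^2.\tag{5.2}$$

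Consider the nonnegative convex function

$$D_j(v):=E(v)-E(U_j)-(\chi_j,v-U_j)=\Psi(v)-(q_j,\nabla v)+\frac\alpha2\|v-U_j\|^2 .$$

It vanishes at $U_j$. So, for $v$ on the segment from $U_{j-1}$ to $U_j$,

$$D_j(v)\le D_j(U_{j-1})\le(\chi_{j-1}-\chi_j,U_{j-1}-U_j)\le kb_j/2.\tag{5.3}$$

*Step 3: one block of $N$ iterations.* In block $j$ write $l=(j-1)N+i$ with $0\le i\le N$, and define

$$v^i=U_{j-1}-i\gamma\tau\chi_j,\qquad\bar w^i=(v^i,\sqrt\sigma q_j),\qquad\zeta_j=H(\chi_j,0),\qquad w^i=\bar w^i+\tau M^{-1}\zeta_j.$$

Here $\zeta_j=(\chi_j,-\iota L\chi_j)$, with $\iota=1$ for Algorithm 1 and $\iota=0$ for Algorithm 2. We have $w^{i+1}=w^i-\gamma H^{-1}M(w^i-\bar w^i)$. Thus (5.1) applies to $e=z^l-w^i$ and $\bar e=\bar z^l-\bar w^i$ for $i<N$. Using (3.3) and dropping the nonnegative term from $\partial I_{B_h}$, we find

$$\begin{aligned}\frac1\tau\big(M(e-\bar e),\bar e\big)&\ge\alpha(\bar u^l-U_j,\bar u^l-v^i)-(\nabla v^{i+\iota},\bar p^l-q_j)\\&\ge-\frac\alpha4\|v^i-U_j\|^2-\big(\Psi(v^{i+\iota})-(q_j,\nabla v^{i+\iota})\big)\ge-kb_j,\end{aligned}$$

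where the last step uses (5.3). Hence $\|e\|_H^2$ grows by at most $2k^2b_j$ during block $j$.

*Step 4: passing to the next block.* At $l=jN$ the comparison point changes by

$$\pi_j=\big(0,\sqrt\sigma(q_{j+1}-q_j)\big)+\tau M^{-1}H(\chi_{j+1}-\chi_j,0),\qquad\|\pi_j\|\le C\rho .$$

By (5.2), $\|\nabla^*(q_{j+1}-q_j)\|\le2b_{j+1}^{1/2}$. So the first component of $H\pi_j$ has norm at most $C\tau b_{j+1}^{1/2}$. By Step 1, the second component of $e$ has norm at most $C\rho$. Therefore

$$\|e-\pi_j\|_H^2-\|e\|_H^2\le C\tau b_{j+1}^{1/2}\|e\|+C\rho^2 .$$

*Step 5: summation.* Let $e_{\max}$ be the largest value of $\|e\|$ in the first $j_*=\lfloor n/N\rfloor+1$ blocks. Initially $\|e\|\le C\rho$. Steps 3 and 4, together with (5.2), give

$$e_{\max}^2\le C\big(k^2\Lambda_0^2+j_*\rho^2+\tau\Lambda_0\sqrt{j_*}\,e_{\max}\big).$$

Since $\tau\Lambda_0\le\rho$, it follows that $e_{\max}\le C(k\Lambda_0+\sqrt{j_*}\rho)$. By Lemma 2.2, the comparison point at index $n$ lies within $3k\Lambda_0+C\rho$ of $(y(t_n),0)$. Thus

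$$\|z^n-(y(t_n),0)\|\le C\big(k\Lambda_0+\rho+\rho(t_n/k)^{1/2}\big).$$

Taking the least $N$ with $k\ge(\rho^2t_n/\Lambda_0^2)^{1/3}$ proves the lemma. ∎

### 5.2. Convergence rate

**Theorem 5.3** (Error of all iterates). *Assume $\alpha>0$ or $d=2$, and let $u_0,g\in\mathrm{Lip}(\beta,L^2(\Omega))$ with $0<\beta\le1$. Let $\{u^n\}$ be generated by Algorithm 1 or 2 with $0<\sigma\le1$ under condition (3.2). Then*

$$\sup_{n\ge0}\|u^n-u_h(t_n)\|\le C\sigma^{1/3},\qquad\sup_{n\ge0}\|u^n-u(t_n)\|\le C\big(h^{\beta/(1+\beta)}+\sigma^{1/3}\big).\tag{5.4}$$

*The constant may also depend on $\alpha,\beta,\kappa,\|u_0\|_\beta$ and $\|g\|_\beta$, but not on $h,\tau,\sigma,\theta$ or $\gamma$.*

*Proof.* By Theorem 4.4 it suffices to prove the first estimate. Put $\lambda=\beta/(1+\beta)$, and let $\Lambda(t)$ be the speed of $u_h$.

For $0<t\le1$, take $\psi$ from Lemma 2.1 with $\varphi=u_0$ and $\varepsilon=t^{1/(1+\beta)}$. Then $E(P_h\psi)\le C\varepsilon^{\beta-1}$. Comparing $u_h$ with the flow from $P_h\psi$ and using (2.3), we get

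$$t\Lambda(t)\le\|u_h(t)-u_h(0)\|\le2\|u_0-\psi\|+\big(tE(P_h\psi)\big)^{1/2}\le Ct^\lambda.\tag{5.5}$$

If $\alpha>0$, then $\Lambda$ decays exponentially by Lemma 2.2. If $\alpha=0$ and $d=2$, let $\hat u$ be the conserved mean of $u_h$. The Sobolev-Poincaré inequality gives

$$\frac12\frac d{dt}\|u_h-\hat u\|^2=-\Psi(u_h)\le-c\|u_h-\hat u\|,$$

so $\Lambda(t)=0$ for $t\ge C\|u_0\|$. In both cases there is $c>0$ with

$$t\Lambda(t)\le Ct^\lambda e^{-ct}\qquad\forall\,t>0.\tag{5.6}$$

Moreover, $\tau\Lambda(0)\le\tau\|\nabla\||\Omega|^{1/2}+\tau\alpha\|u_0-g\|\le C\sqrt\sigma$. Hence Lemma 5.2 applies with $\rho=C\sqrt\sigma$ from every point of the trajectory $u_h$.

Put $s=\sigma^{1/\lambda}$ and $y^n=(u_h(s+t_n),0)$. By (5.5) and nonexpansiveness of the flow,

$$\|y^n-(u_h(t_n),0)\|\le C\sigma,\qquad\|z^0-y^0\|\le C\sqrt\sigma .$$

Let $s_i=2^is$, and let $n_i$ be the first index $n$ with $s+t_n\ge s_i$. Then $n_0=0$ and $t_{n_{i+1}}-t_{n_i}\le s_i+\tau$. For $n_i\le n\le n_{i+1}$, Lemmas 5.1 and 5.2 give

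$$\|z^n-y^n\|_H\le\|z^{n_i}-y^{n_i}\|_H+C\sqrt\sigma+C\sigma^{1/3}\big(s_i\Lambda(s_i)\big)^{1/3}.$$

Let $i_*$ be the first index with $s_{i_*}\ge1/\sigma$, so that $i_*\le C\log(2/\sigma)$. By (5.6), $\sum_i(s_i\Lambda(s_i))^{1/3}\le C$. Therefore, for $n\le n_{i_*}$,

$$\|z^n-y^n\|_H\le C\big(\sqrt\sigma\log(2/\sigma)+\sigma^{1/3}\big)\le C\sigma^{1/3}.$$

By (5.6), $u_h(t)$ converges to a minimizer $u_h^\infty$ of $E_h$, and $\|u_h(t)-u_h^\infty\|\le C\sigma$ for $t\ge1/\sigma$. There is $q\in B_h$ such that $z^\infty=(u_h^\infty,\sqrt\sigma q)$ is a fixed point of $\mathcal R$. For $n\ge n_{i_*}$ we have $\|y^n-z^\infty\|\le C\sqrt\sigma$, and hence

$$\|z^n-z^\infty\|_H\le\|z^{n_{i_*}}-z^\infty\|_H\le C\sigma^{1/3}.$$

This covers the remaining indices. ∎

**Remark 5.1.** For data in $BV\cap L^\infty$, choose $\sigma$ proportional to $h$. Then (3.2) admits $\tau$ proportional to $h^{3/2}$, and (5.4) gives the error $O(h^{1/3})$ for all $n$. Each time step needs only mass matrix solves and an elementwise projection.

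## 6. Examples Showing Sharpness

In this section $d=2$ and $\alpha=0$. Constants may depend on the example, but not on $h$.

Both examples use the same mechanism. The bound on $\Gamma$ in Lemma 4.1 forces $\nabla u_h$ to be nearly normal to the jump set of $u$. On a mesh that is not aligned with this set, that is possible only if $u_h$ smears the jump.

For a unit vector $\nu$, write $D^2_\ell\varphi(x)=\varphi(x+\ell\nu)-2\varphi(x)+\varphi(x-\ell\nu)$.

**Lemma 6.1.** *Let $O\subset O'\subset\Omega$ be open sets such that every triangle meeting $O$ lies in $\overline{O'}$. Let $b$ be a Lipschitz unit vector field on $\overline{O'}$. Assume that $|b\cdot n_e|\ge c_1>0$ along every interior edge $e$ meeting $O$, where $n_e$ is its unit normal. Put*

$$G(\varphi_h):=\int_{O'}\big(|\nabla\varphi_h|-|b^\perp\cdot\nabla\varphi_h|\big)\,dx .$$

*Suppose that $\|u_0\|\le C$ and $\int_0^TG(u_h)\,dt\le Ch^2/\varepsilon^2$ for some $\varepsilon\in(0,1]$. Then, for every measurable set $Z$ with $Z+[-\ell,\ell]\nu\subset O$,*

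$$4|Z|^{1/2}\int_0^T\|u-u_h\|\,dt\ge\int_0^T\!\!\int_Z|D_\ell^2u|\,dx\,dt-C\frac{\ell^2}\varepsilon.\tag{6.1}$$

*Proof.* The Hessian of $u_h$ is a measure on the interior edges, and its density has the size of the jump of $\nabla u_h$. As $u_h$ is continuous, this jump is a multiple of $n_e$. Its size is therefore at most $c_1^{-1}$ times that of the jump of $b\cdot\nabla u_h$. Summing over the edges, and using that $b$ varies by $O(h)$ on a triangle, we get

$$\int_Z|D_\ell^2u_h|\,dx\le\ell^2|D^2u_h|(O)\le C\ell^2\Big(\frac1h\int_{O'}|b\cdot\nabla u_h|\,dx+\Psi(u_h)\Big).$$

Since $(b\cdot Y)^2\le2|Y|(|Y|-|b^\perp\cdot Y|)$, the integral over $O'$ is at most $(2\Psi(u_h)G(u_h))^{1/2}$. By (2.2), $\int_0^\infty\Psi(u_h)\,dt\le\frac12\|u_0\|^2$. The Cauchy-Schwarz inequality in time now gives $\int_0^T\!\int_Z|D^2_\ell u_h|\le C\ell^2/\varepsilon$. Finally, $\int_Z|D_\ell^2(u-u_h)|\le4|Z|^{1/2}\|u-u_h\|$. ∎

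### 6.1. The indicator function of a disk

Data of this type are used in the experiments of [3, 25]. The mesh hypothesis below holds for the successive uniform (red) refinements of any initial triangulation.

**Theorem 6.2** (Sharpness of $h^{1/3}$). *Assume that the edges of all the meshes $\mathcal T_h$ have directions in one finite set. Let $x_0\in\Omega$, and let $u_0$ be the indicator function of a sufficiently small disk centered at $x_0$. Then there are $c,T>0$ such that, for all small $h$,*

$$\int_0^T\|u(t)-u_h(t)\|\,dt\ge ch^{1/3}.$$

*Proof.* Let $x_0=0$ and $r=|x|$, and write $\mathcal B_R$ for the disk of radius $R$. Fix $r_0$ with $\overline{\mathcal B}_{2r_0}\subset\Omega$, and let $u_0=1_{\mathcal B_R}$ with $R<r_0$.

We first find the exact solution. Put $c_R=2\pi R/|\Omega\setminus \mathcal B_R|$. Let $\xi=2/R$ in $\mathcal B_R$ and $\xi=-c_R$ elsewhere, so that $\xi$ has mean zero. On $\mathcal B_{2r_0}$ define the continuous field

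$$p_0=-\frac xR\quad(r\le R),\qquad p_0=-\Big(R-\frac{c_R}2(r^2-R^2)\Big)\frac x{r^2}\quad(r\ge R).$$

Then $-\mathrm{div}\,p_0=\xi$ and $|p_0|\le\min\{1,R/r\}$.

Let $\vartheta\in C_c^\infty(\mathcal B_{2r_0})$ be a cutoff equal to one on $\mathcal B_{r_0}$. The function $-\xi-\mathrm{div}(\vartheta p_0)$ has mean zero, vanishes on $\mathcal B_{r_0}$, and is bounded by $CR$ with $C$ independent of $R$. On a bounded Lipschitz domain, the divergence has a bounded right inverse from the mean-zero functions in $L^4$ to $W_0^{1,4}$ [14, Theorem III.3.1]. So this function equals $\mathrm{div}\,p_1$ for some $p_1\in W_0^{1,4}(\Omega\setminus\overline{\mathcal B}_{r_0})^2$ with $\|p_1\|_{L^\infty}\le CR$.

Fix $R$ so small that $p=\vartheta p_0+p_1$ satisfies $|p|\le1$. Then $(\xi,\varphi)=(p,\nabla\varphi)$ for $\varphi\in H^1(\Omega)$, and strict approximation gives $(\xi,\varphi)\le\Psi(\varphi)$ for all $\varphi$. Also $(\xi,u_0)=2\pi R=\Psi(u_0)$. By (2.1), $u(t)=u_0-t\xi$ as long as its jump $1-t(2/R+c_R)$ is positive. Let $T$ be the time at which the jump equals $\frac12$.

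Choose a point $x^*$ of the circle whose tangent is parallel to no mesh edge. Let $O\Subset O'\Subset \mathcal B_{r_0}\setminus\{0\}$ be small disks around $x^*$, and put $b=x^\perp/r$ and $\nu=x^*/R$. For small $h$, the geometric hypotheses of Lemma 6.1 hold.

Take $\varepsilon=h^{2/3}$ in Lemma 4.3. Since $p$ is radial on $O'$ and $0\le I-J\le I-J^2\le Q$, we have

$$G(u_h)\le\Psi(u_h)-(\xi,u_h)=\Gamma-\big((I-J)\xi,u_h\big)\le\Gamma+[\xi]\,[u_h].$$

By (4.8), $[\xi]+[u_0]\le C\sqrt\varepsilon$. By (4.2), $[u_h]\le[u]+C\|u-u_h\|\le C\sqrt\varepsilon$. Lemma 4.1 therefore gives $\int_0^TG(u_h)\,dt\le C\varepsilon=Ch^2/\varepsilon^2$.

Let $Z$ consist of the points $x+s\nu$ with $|s|<\ell/2$ and $x$ in a fixed short arc around $x^*$. For small $\ell$, the area $|Z|$ is proportional to $\ell$, and $|D^2_\ell u|\ge\frac12$ almost everywhere on $Z$ for $t\le T$. Thus (6.1) yields

$$C\sqrt\ell\int_0^T\|u-u_h\|\,dt\ge c\ell-C\ell^2/\varepsilon .$$

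Taking $\ell$ to be a small fixed multiple of $\varepsilon$ completes the proof. ∎

**Remark 6.1.** The lower bound carries over to the algorithms. Between consecutive times $t_n$, both $u$ and $u_h$ move by at most $C\sqrt\sigma$ in this example. By the first estimate in (5.4), $\sup_n\|u^n-u(t_n)\|\ge ch^{1/3}$ whenever $h$ and $\sigma/h$ are small enough.

### 6.2. Smoother data

We now take $\Omega=(0,1)^2$ and meshes whose interior edges all make an angle with the $x_2$-axis that is bounded below by a positive constant. An example consists of horizontal rows of isosceles triangles, closed at each end by a right triangle.

**Theorem 6.3** (Sharpness for $\frac12\le\beta\le1$). *On such meshes, for every $\beta\in[\frac12,1]$ and all small $h$ there is an initial value $u_0$, depending on $h$, such that*

$$\|u_0\|_\beta\le C\qquad\text{and}\qquad\sup_{t\ge0}\|u(t)-u_h(t)\|\ge ch^{\beta/(1+\beta)}.$$

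*Proof.* Put $\varepsilon=h^{1/(1+\beta)}$ and $N=4\lceil\varepsilon^{1-2\beta}\rceil$. Then $h/\varepsilon=\varepsilon^\beta$ and $N\le8\varepsilon^{1-2\beta}\le8/\varepsilon$. We first take the staircase $u_0=\lfloor Nx_1\rfloor/N$, which satisfies

$$\omega(u_0,s)^2\le s(s+1/N)\le2s^{2\beta}\qquad(\varepsilon\le s\le1).\tag{6.2}$$

For $t\le T:=1/32$ the exact solution is $u=\min\{\max\{u_0,a_-(t)\},a_+(t)\}$, where

$$\int_\Omega(a_--u_0)_+\,dx=\int_\Omega(u_0-a_+)_+\,dx=t.$$

Indeed, the field $p=(\int_0^{x_1}\partial_tu\,ds,\,0)$ has zero normal trace, satisfies $|p|\le1$, and equals $(1,0)$ at every jump of $u$. Hence (2.1) holds with $\xi=-\mathrm{div}\,p$. In particular, $u=u_0$ for $\frac14<x_1<\frac34$ and $t\le T$.

We apply Lemma 6.1 with $O=O'=\Omega$, $b=(0,1)$ and $\nu=(1,0)$. The function $J\xi$ depends only on $x_1$. If $\tilde u_h$ is the average of $u_h$ over $x_2$, then (2.1) and (4.10) give

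$$(J\xi,u_h)=(\xi,J\tilde u_h)\le\Psi(\tilde u_h)\le\int_\Omega|\partial_1u_h|\,dx .$$

Thus $G(u_h)\le\Gamma$. Lemma 4.1, (4.8) and (6.2) give $\int_0^TG(u_h)\,dt\le Ch^2/\varepsilon^2$.

For $\ell\le1/(2N)$, let $Z$ be the union of the strips of width $\ell$ centered at the jumps in $\frac14<x_1<\frac34$. Then $N\ell/4\le|Z|\le N\ell$, and $|D_\ell^2u|=1/N$ almost everywhere on $Z$. Taking $\ell$ to be a small fixed multiple of $\varepsilon$ in (6.1), we obtain

$$\sup_{t\le T}\|u-u_h\|\ge c\,(\varepsilon/N)^{1/2}\ge c_2\varepsilon^\beta.\tag{6.3}$$

Now replace each jump by a linear ramp of width $c_3\varepsilon$, where $0<c_3\le\frac18$ is fixed. This changes $u_0$ by at most $\sqrt{c_3}\,\varepsilon^\beta$ in $L^2$. Both flows are nonexpansive, so (6.3) persists with $c_2/2$ if $c_3$ is small. The new datum satisfies (6.2) up to a constant. For $s\le\varepsilon$,

$$\omega(u_0,s)^2\le s^2\|\nabla u_0\|^2\le\frac{s^2}{c_3N\varepsilon}\le\frac{s^{2\beta}}{c_3}.$$

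Hence $\|u_0\|_\beta\le C$. Since $\varepsilon^\beta=h^{\beta/(1+\beta)}$, the proof is complete. ∎

## 7. Conclusions

On convex polytopes with quasi-uniform meshes and for bounded data of bounded variation, piecewise affine finite elements approximate the TV flow at the rate $h^{1/3}$, uniformly in time. A disk shows that this exponent cannot be raised. For the anisotropic TV with multilinear elements on a box, the rate is $h^{1/2}$. When $\alpha>0$ or $d=2$, Algorithms 1 and 2 attain the rate $h^{1/3}$ as time-stepping schemes with $\tau$ proportional to $h^{3/2}$.

Our analysis does not cover nonconvex domains or the uncorrected scheme with $\theta\ne1$. We also do not know whether (4.12) is sharp for $\beta<\frac12$, or whether the term $\sigma^{1/3}$ in (5.4) can be improved. An improvement of the latter would allow longer time steps.
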